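# A Short Analysis of Parallelized Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Zinkevich, Weimer, Smola and Li bounded the expected error of the average of $k$ independent runs of stochastic gradient descent with a fixed learning rate. Their proof uses Wasserstein metrics, a stationary distribution, regret bounds and a Bellman equation. We give a self-contained proof of about one page, with the same assumptions and a smaller bound. The expected squared distance to the optimum after $T+1$ steps is estimated twice, by placing the extra step first and by placing it last. Subtracting the two estimates bounds the error after $T$ steps, and Jensen's inequality accounts for the averaging.

## 1 Introduction

When communication between machines is expensive, a natural way to distribute a learning problem is to let each machine work alone and to average the results once. Zinkevich, Weimer, Smola and Li [11] studied this scheme for stochastic gradient descent (SGD) on a risk $c=\frac1m\sum_{i=1}^m c^i$.

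> **Algorithm 1** $\mathrm{SGD}(T,\eta)$
> Start at $w_0=0$.
> For $t=1,\dots,T$, pick an independent uniform index $j_t\in\{1,\dots,m\}$ and set $w_t=w_{t-1}-\eta\nabla c^{j_t}(w_{t-1})$.
> Output $w_T$.

> **Algorithm 2** $\mathrm{ParallelSGD}(T,\eta,k)$
> Obtain $v_1,\dots,v_k$ from $k$ independent runs of Algorithm 1.
> Output $v=\frac1k(v_1+\dots+v_k)$.

Let $\lambda$ be the regularization constant, $G$ a bound on the loss gradients, and $H=\|\nabla c\|_{\mathrm{Lip}}$. Their main result [11, Theorem 12] says that, for $\eta$ at most an explicit threshold $\eta^*$,

$$
\mathbf E[c(v)]-\min_w c(w)\le \frac{8\eta G^2}{\sqrt{k\lambda}}\sqrt H+\frac{8\eta G^2H}{k\lambda}+2\eta G^2 \tag{1}
$$

when the number of steps per machine is

$$
T_0:=\frac{\ln k-(\ln\eta+\ln\lambda)}{2\eta\lambda}.
$$

The delicate part of (1) is the last term. It is the only one that survives as $k\to\infty$, and it contains neither the condition number $H/\lambda$ nor a logarithm.

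Three lines of work bear on this bound. The original proof [11] shows that the law of $w_t$ converges in Wasserstein distance. It controls the mean of the limit by a regret argument and its variance by solving a Bellman equation, and then transfers both estimates to time $T$. Dieuleveut, Durmus and Bach [4] develop this Markov chain viewpoint much further, under stronger smoothness assumptions.

The textbook analysis of a fixed learning rate [1, Theorem 4.6] is far shorter. However, it leaves an error of order $(H/\lambda)\eta G^2$, which is too large to give (1).

Last-iterate analyses for convex losses, such as [7, 8], avoid the condition number but introduce logarithmic factors in $T$. Grimmer and Shen [5] show that a logarithm is unavoidable for a fixed learning rate on smooth convex objectives with general noise of bounded variance.

| Analysis | Main device | Noise term |
|---|---|---|
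| Zinkevich et al. [11] | stationary distribution | right side of (1) |
| Textbook [1] | recursion on the error | $O((H/\lambda)\,\eta G^2)$ |
| Convex last-iterate bounds [5, 7] | comparison of many times | $\eta G^2$ times logarithms |
| This paper | one extra step, placed first or last | $(2+\frac1{2k})\,\eta G^2$ |

The work closest to ours in technique is that of Schliserman and Koren [7]. They delete a block of updates from a run, and use the fact that the shortened run stays near the original while having the law of an earlier iterate. Dereziński and Dong [2] use a deletion identity for quadratic losses, and the underlying coupling is classical for iterated random functions [3]. Our coupling is the case in which only the first update is deleted. What we add is that, under strong convexity, it gives a lower bound whose distance term exactly cancels that of the standard one-step upper bound. We know of no earlier proof of (1) along these lines.

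## 2 Formalism

This section states the results. The appendix proves them without relying on any cited result. There are four steps:

- Each update contracts distances by the factor $\rho=1-\eta\lambda$.
- An extra update at the *start* of a run is therefore almost forgotten by the end. So an extra step cannot reduce the expected squared distance to the optimum by much.
- An extra update at the *end* of a run does reduce that distance if the expected error is large. The two longer runs have the same law, so the expected error must be small.
- By convexity, averaging over machines does not increase the expected error.

### 2.1 Loss and Contractions

We work in the setting of [11]. For $w\in\ell_2$ and $\lambda>0$, let

$$
c^i(w)=\frac\lambda2\|w\|^2+f^i(w),\qquad f^i(w)=L_i(w\cdot x^i),
$$

where $L_i(z)=L(x^i,y^i,z)$ is the loss on example $i$. The assumptions are as follows.

**Convexity and smoothness:** Each $L_i$ is convex and has a $c^*$-Lipschitz derivative.

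**Bounded gradients:** $\|\nabla f^i(w)\|\le G$ for all $i$. This is the definition of $G$ used in the proofs of [11, Appendix E]. For $\|x^i\|\le1$ it holds whenever $L_i$ is $G$-Lipschitz. We need it only at points that Algorithm 1 can reach.

**Learning rate:** $0<\eta\le\eta^*:=\min_i\,(\|x^i\|^2c^*+\lambda)^{-1}$.

The starting point $w_0=0$ is also the one used to prove (1); see [11, Corollary 71]. The risk $c$ is continuous and $\lambda$-strongly convex, so it has a minimizer $w^*$. Write $\rho=1-\eta\lambda\in[0,1)$, and denote the update on example $i$ by

$$
\phi^i(w)=w-\eta\nabla c^i(w)=\rho w-\eta\nabla f^i(w).
$$

**Lemma 1** *Every $\phi^i$ is $\rho$-Lipschitz. Moreover, $\|\nabla c^i(w_t)\|\le2G$ for all $i$ and $t$.*

Both facts appear in [11, Lemma 3 and Corollary 45]. Appendix A proves them again in a few lines.

### 2.2 Contraction for Shifted Runs

The only quantity we track is

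$$
R_t:=\mathbf E\|w_t-w^*\|^2 .
$$

Each $w_t$ takes finitely many values, so all expectations are finite sums. Convergence proofs usually bound $R_{T+1}$ from above. The key step here is a bound from below.

**Lemma 2** *For every integer $T\ge0$,*

$$
R_{T+1}\ge\rho R_T-\frac{\eta G^2}{\lambda}\rho^{2T}. \tag{2}
$$

Appendix B proves this by inserting one update before the start of the run.

### 2.3 Guarantees for the Final Iterate

The standard one-step inequality for gradient descent, familiar from online learning [6, 10], bounds $R_{T+1}$ from above with the same leading term $\rho R_T$. That term cancels against (2), so $R_T$ itself never has to be estimated.

**Theorem 3** *For every integer $T\ge0$,*

$$
\mathbf E[c(w_T)]-c(w^*)\le2\eta G^2+\frac{G^2}{2\lambda}\rho^{2T}. \tag{3}
$$

The proof is in Appendix C. The limiting case $T\to\infty$ corresponds to [11, Theorem 49]. Substituting the number of steps into (3) gives the *main theorem*. Since $T_0$ need not be an integer, we cover rounding in both directions.

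**Theorem 4** *For every $k\ge1$ and every integer $T\ge T_0$, the output of Algorithm 2 satisfies*

$$
\mathbf E[c(v)]-\min_wc(w)\le2\eta G^2+\frac{\eta G^2}{2k}. \tag{4}
$$

*For $T=\lfloor T_0\rfloor$, the same holds with last term $4\eta G^2/k$. In particular, (1) holds for every integer $T\ge\lfloor T_0\rfloor$.*

The proof is in Appendix D.

### 2.4 Discussion of the Bound

Compared with (1), the bound (4) drops the term in $k^{-1/2}$ and removes the condition number from the term in $k^{-1}$.

The proof never uses independence between machines, and $k$ enters the bound only through the running time $T_0$. Thus a single machine that runs for the same number of steps already satisfies (1). This explains why no variance estimate is needed. It also shows that (1) does not by itself certify a parallel speedup.

This agrees with the observation of Zhang, Duchi and Wainwright [9] that earlier analyses of averaging had not established a general advantage over one machine. They prove such an advantage under further assumptions, including a Lipschitz Hessian.

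## 3 Examples

Two examples, which are not needed for the proof, show that (3) has little slack. Work in one dimension with $x^i=1$ and $L_i(z)=h(z-y^i)$. Here $h$ is the Huber loss, equal to $z^2/2$ for $|z|\le G$ and to $G|z|-G^2/2$ otherwise. Put $y=G+G/\lambda$. For labels $\pm y$, the loss is linear on the interval $|w|\le G/\lambda$, which contains all iterates.

**One example, with label $y$:** Here $w^*=G/\lambda$ and $w_T=(1-\rho^T)G/\lambda$. The error is $\frac{G^2}{2\lambda}\rho^{2T}$, exactly the second term of (3).

**Two examples, with labels $\pm y$:** Here $w^*=0$ and $w_t=\rho w_{t-1}\pm\eta G$ with independent fair signs. Hence

$$
\mathbf E[c(v)]-c(w^*)=\frac\lambda2\,\mathbf E[v^2]=\frac{\eta G^2(1-\rho^{2T})}{2k(2-\eta\lambda)} .
$$

For $k=1$, the limit as $T\to\infty$ is at least $\eta G^2/4$, so the first term of (3) is tight up to a factor of $8$. In this example averaging divides the whole error by $k$, a gain that neither (1) nor (4) captures.

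## 4 Conclusion

The main theorem of [11] follows from two estimates of the single number $R_{T+1}$ and from Jensen's inequality. The argument needs no limit distribution, no summation over time and no separation of bias from variance. It also gives a smaller bound, which is free of the condition number.

## References

[1] L. Bottou, F. E. Curtis, and J. Nocedal. Optimization methods for large-scale machine learning. *SIAM Review*, 60(2):223–311, 2018.

[2] M. Dereziński and X. Dong. How AI settled the complexity of the oldest SGD algorithm. arXiv:2606.29593, 2026.

[3] P. Diaconis and D. Freedman. Iterated random functions. *SIAM Review*, 41(1):45–76, 1999.

[4] A. Dieuleveut, A. Durmus, and F. Bach. Bridging the gap between constant step size stochastic gradient descent and Markov chains. *Annals of Statistics*, 48(3):1348–1382, 2020.

[5] B. Grimmer and Q. Shen. Exact theory and optimal stepsizes for stochastic gradient descent in smooth convex minimization. arXiv:2610.42048, 2026.

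[6] E. Hazan, A. Agarwal, and S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 69:169–192, 2007.

[7] M. Schliserman and T. Koren. Near-optimal last-iterate convergence of SGD in the smooth interpolation regime. arXiv:2610.25469, 2026.

[8] O. Shamir and T. Zhang. Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes. In *International Conference on Machine Learning*, 2013.

[9] Y. Zhang, J. C. Duchi, and M. J. Wainwright. Communication-efficient algorithms for statistical optimization. *Journal of Machine Learning Research*, 14:3321–3363, 2013.

[10] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In *International Conference on Machine Learning*, 2003.

[11] M. Zinkevich, M. Weimer, A. Smola, and L. Li. Parallelized stochastic gradient descent. In *Advances in Neural Information Processing Systems 23*, 2010.

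## A Proof of Lemma 1: Contraction and Bounded Gradients

**Proof** Fix $i,w,w'$, and write $x=x^i$ and $d=w-w'$. Since $L_i'$ is nondecreasing and $c^*$-Lipschitz, there is an $s\in[0,c^*]$ with

$$
L_i'(w\cdot x)-L_i'(w'\cdot x)=s\,(d\cdot x).
$$

The condition $\eta\le\eta^*$ gives $0\le\eta s\|x\|^2\le\rho$. Therefore

$$
\|\phi^i(w)-\phi^i(w')\|^2=\|\rho d-\eta s(d\cdot x)x\|^2=\rho^2\|d\|^2-\eta s(d\cdot x)^2\bigl(2\rho-\eta s\|x\|^2\bigr)\le\rho^2\|d\|^2 .
$$

Next, if $\|w_t\|\le G/\lambda$, then $\|w_{t+1}\|\le\rho G/\lambda+\eta G=G/\lambda$. Since $w_0=0$, this bound holds for all $t$. Hence $\|\nabla c^i(w_t)\|\le\lambda\|w_t\|+G\le2G$. ■

## B Proof of Lemma 2: An Extra Step at the Start

**Proof** Let $\Phi=\phi^{j_T}\circ\dots\circ\phi^{j_1}$, so that $w_T=\Phi(0)$. Draw one more independent uniform index $j_0$, and set

$$
\tilde w=\Phi(\phi^{j_0}(0)).
$$

The point $\tilde w$ is obtained from $0$ by $T+1$ independent uniform updates, so it has the same law as $w_{T+1}$. By Lemma 1,

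$$
\|\tilde w-w_T\|\le\rho^T\|\phi^{j_0}(0)\|\le\rho^T\eta G .
$$

For any vectors $a,b$, the inequality $2a\cdot b\ge-\eta\lambda\|a\|^2-\|b\|^2/(\eta\lambda)$ implies

$$
\|a+b\|^2\ge\rho\|a\|^2-\frac{\|b\|^2}{\eta\lambda}.
$$

Apply this with $a=w_T-w^*$ and $b=\tilde w-w_T$, and take expectations:

$$
R_{T+1}=\mathbf E\|\tilde w-w^*\|^2\ge\rho R_T-\frac{\eta G^2}{\lambda}\rho^{2T}.\qquad■
$$

## C Proof of Theorem 3: An Extra Step at the End

**Proof** Expand the squared norm of $w_{T+1}-w^*=(w_T-w^*)-\eta\nabla c^{j_{T+1}}(w_T)$. The index $j_{T+1}$ is uniform and independent of $w_T$, so Lemma 1 gives

$$
R_{T+1}\le R_T-2\eta\,\mathbf E[\nabla c(w_T)\cdot(w_T-w^*)]+4\eta^2G^2 .
$$

By strong convexity, $\nabla c(w)\cdot(w-w^*)\ge c(w)-c(w^*)+\frac\lambda2\|w-w^*\|^2$ for every $w$. Thus

$$
R_{T+1}\le\rho R_T-2\eta\bigl(\mathbf E[c(w_T)]-c(w^*)\bigr)+4\eta^2G^2. \tag{5}
$$

Combining (2) with (5) and cancelling $\rho R_T$ yields

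$$
2\eta\bigl(\mathbf E[c(w_T)]-c(w^*)\bigr)\le4\eta^2G^2+\frac{\eta G^2}{\lambda}\rho^{2T}.
$$

Dividing by $2\eta$ gives (3). ■

## D Proof of Theorem 4: Putting the Pieces Together

**Proof** Each $v_i$ has the law of $w_T$, so convexity gives

$$
\mathbf E[c(v)]\le\frac1k\sum_{i=1}^k\mathbf E[c(v_i)]=\mathbf E[c(w_T)].
$$

If $T\ge T_0$, then $\rho^{2T}\le e^{-2\eta\lambda T_0}=\eta\lambda/k$, and (3) gives (4).

If $T=\lfloor T_0\rfloor$, then $\rho^{2T}\le e^{-2\eta\lambda(T_0-1)}\le e^2\eta\lambda/k\le8\eta\lambda/k$, because $\eta\lambda\le1$. The last term of (3) is then at most $4\eta G^2/k$.

Finally, $\lambda$-strong convexity implies $H\ge\lambda$. In both cases the expected error is therefore at most

$$
2\eta G^2+\frac{4\eta G^2}{k}\le2\eta G^2+\frac{8\eta G^2H}{k\lambda},
$$

which is at most the right side of (1). ■
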